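# Optimal Breaking of $M$-wise Data into Independent Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many independent Bradley–Terry–Luce comparisons can be manufactured from Plackett–Luce rankings of $M$ items when the scores are unknown. We show that $L$ rankings of a set can be converted exactly into independent comparisons on a prescribed graph if and only if its maximum degree is at most $L$. The standard use of disjoint pairs needs as many rankings as the chromatic index, up to $50\%$ more. When each of $n$ items is ranked at most $c\log n$ times, the degree bound also constrains approximate conversion, even for nearly equal scores. A scheme that may choose when to stop reading data can do up to twice as well. We determine its optimal yield for round-robins to within six comparisons per ranking, for every $M$, $n$ and score vector: it is $M/(2\bar p)$, where $\bar p$ is the best item's average winning probability. At equal scores the yield is exactly $M-1$. Finally, for conversion into triples the chromatic index cannot be avoided, and feasibility is NP-hard to decide.

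## 1 Introduction

Much of the theory of rank aggregation assumes independent pairwise comparisons, while data often arrive as orderings of several items. Sample breaking connects the two by replacing each ordering with some of the comparisons it implies.

Jang, Kim, Suh and Oh [1] break an $M$-wise sample along a random cycle and show that the sample complexity of top-$K$ ranking falls as $1/M$. To explain this rate, they suggest that a Plackett–Luce (PL) sample splits into $M-1$ independent comparisons along a path [1, Section 3.3]. They offer this as intuition, and it is not literally true: at equal scores, $\mathbb P(1\succ2,\,2\succ3)=1/6\ne1/4$.

Their remark raises a question. *Which collections of truly independent comparisons can be made from PL samples, by any randomized procedure?* Whenever such a conversion exists, every guarantee for the resulting pairwise model, such as those in [14], holds for the $M$-wise data with unchanged constants.

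**Main contributions.** For a fixed number of rankings of a set, we give a complete answer: maximum degree is the only obstruction (Theorems 1 and 2). Thus a sample yields $M/2$ comparisons. On sparse data, tolerating a large total variation error gives essentially no improvement.

For a stream of samples, we find the optimal yield at every score vector up to an absolute additive constant (Theorem 3). It moves from about $M/2$, when one item dominates, to $M-1$, when all scores agree. The number suggested in [1] is therefore exactly the universal limit. We also show that the degree characterization is special to pairs (Theorem 4).

**Related work.** The closest result is the independence-preserving breaking of Hajek, Oh and Xu [2], which reads $\lfloor M/2\rfloor$ disjoint pairs from each sample. We know of no earlier exact conversion to a prescribed graph that improves on disjoint pairs, and of no converse. The analyses in [3, 4, 5] keep the dependence and study particular estimators. Saha and Gopalan [6] control the estimate for one pair at a time. Goswami [7] compares the Fisher information of a ranking with that of a round-robin, which does not decide whether one can be converted into the other.

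Our basic step pairs the top remaining item with a randomly chosen survivor. This step is classical. It is nested case–control sampling with one control [8, 9], and its validity is McFadden's uniform conditioning property [10]. Averaging its uniform version gives the weights of Khetan and Oh [4]. Those works use it to build likelihoods and estimators. We schedule such steps to produce a prescribed product distribution, and prove matching limits for all procedures.

Exact simulation with unknown parameters is the subject of Bernoulli factories, where obstructions from orders of vanishing are familiar [11]. Fotakis, Kalavasis and Tzamos [12] generate a perfect sample from pairwise data. Like them, we use estimated scores to gain speed without losing exactness. Approximate conversion is measured by Le Cam's deficiency; see [13].

## 2 Problem Formulation

**Notation.** The items are $[n]=\{1,\dots,n\}$, their scores are $w\in(0,\infty)^n$, and $w(S)=\sum_{i\in S}w_i$. Graphs may have parallel edges but no loops. We write $\Delta(G)$ for the maximum degree and $\chi'(G)$ for the chromatic index, the least number of matchings covering the edges. A *fractional matching on $S$* gives weights $y_e\ge0$ to edges inside $S$, with $\sum_{e\ni i}y_e\le1$ for each $i$.

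**Comparison model and assumptions.** A sample on a hyper-edge $\mathcal I\subseteq[n]$ of size $M$ is an ordering $\sigma$ of $\mathcal I$, drawn with probability
$$P_w(\sigma)=\prod_{k=1}^M\frac{w_{\sigma_k}}{w(\{\sigma_k,\dots,\sigma_M\})}.\tag{1}$$
Equivalently, it sorts independent exponential clocks $X_i$ of rates $w_i$ in increasing order. We use two standard consequences.

- **(P1)** The restrictions of a sample to disjoint sets are independent PL samples.
- **(P2)** The top item of $S$ is $i$ with probability $w_i/w(S)$. Given this, the order of $S\setminus\{i\}$ is a PL sample.

*Fixed data* consist of independent samples on a given finite list of hyper-edges, with repetitions allowed. We write $d_i$ for the number of samples containing $i$.

*Streaming data* consist of independent samples on uniformly random hyper-edges. A scheme reads them until an almost surely finite stopping time $\tau$.

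**Performance metric and goal.** An outcome $o$ on a graph $G$ selects a winner $o(e)\in e$ for each edge. Independent Bradley–Terry–Luce (BTL) comparisons have law
$$Q_{G,w}(o)=\prod_{e\in E(G)}\frac{w_{o(e)}}{w(e)}.$$
A *breaking scheme* is any randomized map from data to outcomes that does not use $w$. It is *exact* if its output has law $Q_{G,w}$ for every $w\in(0,\infty)^n$.

For streaming data, the target is $m$ round-robins, that is, $m$ parallel edges on every pair of items. The *optimal yield* at $w$ is
$$Y(w)=\sup\ \liminf_{m\to\infty}\frac{m\binom n2}{\mathbb E_w\tau_m},$$
where the supremum is over sequences of exact schemes.

## 3 Main Results

We begin with a necessary condition for fixed data.

**Theorem 1.** *Consider fixed data and a graph $G$ on $[n]$.*

*(a) If a scheme has output law $Q_{G,w}$ for all $w$ in some nonempty open set, then $\deg_G(i)\le d_i$ for every $i$.*

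*(b) For each $b>1$ there is a constant $C_b$ with the following property. If $k$ items satisfy both $d_i\le d$ and $\deg_G(i)>d_i$, then the output law $\widehat Q_w$ of every scheme satisfies*
$$\sup_{w\in[1,b]^n}\mathrm{TV}(\widehat Q_w,Q_{G,w})\ge1-3\exp\big(-k\,e^{-C_b(d+1)}\big).$$

For example, suppose that $d_i+1\le(\log n)/(2C_b)$ for all $i$. Then even a scheme with error $0.99$ can exceed the degree bound at only $O(\sqrt n)$ items.

For samples on a common hyper-edge, the degree bound is also sufficient.

**Theorem 2.** *Given $L$ samples on $\mathcal I$, every graph $G$ on $\mathcal I$ with $\Delta(G)\le L$ has an exact breaking scheme. The scheme runs in polynomial time.*

Hence $L$ samples yield at most $\lfloor ML/2\rfloor$ independent comparisons, and this is attained. Take $\lfloor L/2\rfloor$ copies of an $M$-cycle, and add a maximum matching if $L$ is odd.

For streaming data, label a best item $1$ and put
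$$\bar p=\frac1{n-1}\sum_{k\ne1}\frac{w_1}{w_1+w_k}\in[\tfrac12,1).$$

**Theorem 3.** *For all $n\ge M\ge3$ and all $w\in(0,\infty)^n$,*
$$\frac M{2\bar p}-6\ <\ \frac{\binom M2}{(M-1)\bar p+3}\ \le\ Y(w)\ \le\ \min\Big\{\frac M{2\bar p},\,M-1\Big\}.$$
*If all scores are equal, then $Y(w)=M-1$. A single sequence of schemes achieves these lower bounds at every $w$.*

Our last result replaces the target pairs by triples. Given a graph $G=(V,E)$, introduce a new item $a_e$ for each edge $e$.

**Theorem 4.** *Independent PL rankings of the triples $e\cup\{a_e\}$, $e\in E$, can be generated exactly from $L$ rankings of all $|V|+|E|$ items if and only if $\chi'(G)\le L$.*

Deciding whether a cubic graph has chromatic index $3$ is NP-complete [15]. Feasibility for triples is therefore NP-hard, even when $L=3$ and every item lies in at most three triples.

### 3.1 Algorithm description

Both algorithms use the following operation, where $y$ is a fractional matching on $S$.

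> **Step$(S,y)$.** Expose the top item $i$ of $S$. Name an edge $e\ni i$ with probability $y_e$, and name no edge with the remaining probability. Declare $i$ the winner of the named edge.

**Algorithm 1 (fixed data).** While undecided edges remain, take a new sample and do the following.

1. In the graph of undecided edges, find vertex-disjoint single edges and odd cycles that cover all vertices of maximum degree.
2. Decide each single edge by reading its order from the sample.
3. On each odd cycle, run Step with weight $1/2$ on every cycle edge. Deleting the exposed item leaves a path with a perfect matching. Decide the edges of that matching by reading their order.

A *rule* $y=(y^S)$ specifies a fractional matching on the pairs of each set $S$ with $2\le|S|\le M$. To apply it to a sample, start from $S=\mathcal I$, run Step$(S,y^S)$, delete the exposed item, and repeat until one item is left. The *uniform rule* has $y^S_e=1/(|S|-1)$ and always names $M-1$ pairs.

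Let $x_e(w;y)$ be the probability that one streaming sample names the pair $e$. Define
$$\rho(w)=\max_y\min_e x_e(w;y),$$
which is the value of a finite linear program.

**Algorithm 2 (streaming data).**

1. Use $\lceil\sqrt m\rceil$ samples to estimate the scores. Set $\hat w_n=1$ and $\hat w_i=(1+\#\{i\succ n\})/(1+\#\{n\succ i\})$ for $i<n$.
2. Apply a rule attaining $\rho(\hat w)$ to new samples, keeping the first $m$ outcomes on each pair. Stop when all pairs are complete or $n^2m$ samples have been used.
3. Decide each remaining edge by waiting for a new sample that contains it.

### 3.2 Proof outline

By (P2), Step names $e=\{i,j\}$ with winner $i$ with probability $y_ew_i/w(S)$. Given that it names $e$, the winner is therefore BTL. The order in which edges are named depends on the data, but this dependence disappears once every edge of a prescribed graph has been decided. Algorithm 1 lowers the maximum degree with each sample, which gives Theorem 2.

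The exact converses rest on a budget for wins. As $w_i\to0$, each win of item $i$ costs a factor $w_i$ in probability, whereas a whole ranking costs at most one such factor. So an item can win at most once per sample.

To approach this budget in Theorem 3, we must favor pairs of strong items, because they disappear early from a ranking. We do so by a time change and a thinning of the exponential clocks.

### 3.3 Discussion

*In what sense a sample contains $M-1$ independent comparisons.* Apply the uniform rule to an infinite stream and file each outcome under its pair. By Lemma 1 below, applied for every $m$, the files are mutually independent i.i.d. BTL sequences. Each sample adds exactly $M-1$ entries. What fails, for $M\ge3$, is independence between the entries and the lengths of the files at a fixed time.

*Circular breaking.* The model of [1] has $L$ samples on every hyper-edge. Theorem 2 converts them into $\lfloor L/2\rfloor$ independent comparisons on each edge of the chosen cycle, whatever the parity of $M$. For even $L$, Theorem 1(a) shows that no exact scheme produces more comparisons in total, even by combining different hyper-edges.

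*Conversion versus information.* At equal scores, the Fisher information of a ranking about the log-scores has trace $M-\sum_{k\le M}1/k$, against $1/2$ for one comparison [2, 7]. By that measure a long ranking is worth about $2M$ comparisons. Exact conversion recovers a quarter of this from fixed data and half from a stream.

## 4 Examples

### 4.1 A triangle from two samples

Disjoint pairs need three samples to decide a triangle, and Algorithm 1 needs two. Write $p_{ij}=w_i/(w_i+w_j)$ and $W=w_1+w_2+w_3$, with indices modulo $3$. The algorithm outputs the cycle $1\succ2$, $2\succ3$, $3\succ1$ with probability
$$\sum_i\frac{w_i}{2W}\,p_{i+1,i+2}\,p_{i+2,i}=p_{12}p_{23}p_{31}\sum_i\frac{w_i+w_{i+1}}{2W}=p_{12}p_{23}p_{31}.$$

### 4.2 The logarithmic scale in Theorem 1(b) is sharp

Split the items into disjoint triples with $L$ samples each, and let $w\in[1,b]^n$. On $\{1,2,3\}$, the uniform rule names $\{1,2\}$ with probability
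$$\frac{w_1+w_2}{2W}+\frac{w_3}W\ge\frac12+2\eta,\qquad\eta=\frac1{4+8b}.$$
Request $\lfloor(1/2+\eta)L\rfloor$ comparisons on every pair within a triple. With unlimited samples the rule supplies them exactly, by Lemma 1. By Hoeffding's inequality, $L$ samples per triple suffice except with probability at most $ne^{-2\eta^2L}$, which thus bounds the total variation error. Once $L\ge\eta^{-2}\log n$, every item exceeds the degree bound and the error is at most $1/n$.

## 5 Conclusion

A PL ranking yields $M/2$ independent comparisons under a fixed budget, and $M/(2\bar p)-O(1)$ when the scheme may choose when to stop. Three questions remain open: the exact value of $Y(w)$ at unequal scores, the streaming yield when exactness is required only on a bounded range of scores, and the full set of graphs obtainable from arbitrary overlapping hyper-edges.

---

# Supplementary Material

## Organization of Proofs

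The constructions come first. Section A proves Theorem 2, and Section B proves the lower bounds of Theorem 3. Section C proves the exact converses, Section D proves Theorem 1(b), and Section E proves Theorem 4. The standard tools are stated in Section F.

## A Proof of Theorem 2

**Outline:** Lemma 1 gives exactness, and Lemma 2 shows that each sample lowers the maximum degree.

**Lemma 1.** *Suppose that each step of a scheme either decides nothing or names one undecided edge of $G$ together with its winner. Suppose that, given the record of earlier steps and the named edge, the winner has the BTL law. If all edges are decided almost surely, then the output has law $Q_{G,w}$.*

**Proof.** Fix an outcome $o$. Let $R_k$ be the product, over edges $e$ decided in the first $k$ steps, of
$$\frac{w(e)}{w_{o(e)}}\,\mathbf 1\{\text{the winner of }e\text{ is }o(e)\}.$$
Each new factor has conditional mean one, so $R_k$ is a martingale with $R_0=1$. It is bounded by $1/Q_{G,w}(o)$ and converges to $\mathbf 1\{\text{output}=o\}/Q_{G,w}(o)$. Taking expectations proves the claim. ∎

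The next lemma is a standard consequence of König's theorem.

**Lemma 2.** *Every graph with maximum degree $\Delta\ge1$ contains vertex-disjoint single edges and odd cycles covering all vertices of degree $\Delta$. They can be found in polynomial time.*

**Proof.** Make two copies $v',v''$ of each vertex, and replace each edge $\{u,v\}$ by $u'v''$ and $v'u''$. This bipartite graph has a proper edge coloring with $\Delta$ colors. Any one color class covers all its vertices of degree $\Delta$.

Read each edge $u'v''$ of that class as an arc $u\to v$. The arcs form vertex-disjoint directed paths and cycles. Every vertex of degree $\Delta$ has an outgoing arc, so it lies on one of these and is not the last vertex of a path.

Keep the odd cycles. From each path and each even cycle, including cycles of length two, keep alternate edges starting with the first. Only last vertices of paths can be lost. ∎

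**Proof of Theorem 2.** The subgraph chosen in a round of Algorithm 1 depends only on earlier rounds. By (P1), the new sample induces independent PL samples on its components. A single edge therefore receives a BTL winner.

On an odd cycle with vertex set $S$, the weights at each vertex sum to one, so Step always names an edge. It names $e$ with winner $i\in e$ with probability $w_i/(2w(S))$, so the winner is BTL given $e$. Given $i$ and $e$, the order of $S\setminus\{i\}$ is PL by (P2). By (P1), the matching edges then receive independent BTL winners. These edges differ from $e$ because they avoid $i$.

Every vertex of the chosen subgraph meets an edge decided in this round. The maximum undecided degree thus falls by at least one, and $\Delta(G)$ samples suffice. Lemma 1 gives exactness. ∎

## B Proof of the Lower Bounds in Theorem 3

**Outline:** Lemma 3 reduces the problem to finding a good rule for a known score vector. We construct one by thinning the surviving items. Lemmas 4 and 5 bound the rate at which it names each pair.

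**Lemma 3.** *Algorithm 2 is exact, and $\limsup_m\mathbb E_w\tau_m/m\le1/\rho(w)$ for every $w$. Hence $Y(w)\ge\binom n2\rho(w)$.*

**Proof.** Each application of Step gives a BTL winner conditionally on the past and the named pair. Whether the outcome is kept depends only on the past and that pair. The same holds in phase 3, so Lemma 1 gives exactness.

Under the uniform rule, a pair contained in the sample is named with probability at least $1/(M-1)$. Hence $\rho(w)\ge M/(n(n-1))>n^{-2}$.

Let $\epsilon_m$ be the total variation distance between the laws of one streaming sample under $w$ and under $\hat w$. Since $\hat w\to w/w_n$ in probability, $\epsilon_m\to0$ in probability. For every rule, $|x_e(w;y)-x_e(\hat w;y)|\le\epsilon_m$. The selected rule therefore names every pair with probability at least $\rho(w)-2\epsilon_m$.

A sample names each pair at most once, so given $\hat w$ the count for each pair is binomial. For every small fixed $\epsilon>0$, phase 2 thus completes all pairs within $(1+\epsilon)m/\rho(w)<n^2m$ samples with probability tending to one. Otherwise the conditional expected total cost is still $O(m)$, because each wait in phase 3 has mean at most $\binom n2$. ∎

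At equal scores, symmetry gives $x_e=(M-1)/\binom n2$ for the uniform rule, and so $Y(w)\ge M-1$.

For general scores, put
$$\psi(\theta)=\frac{1-e^{-\theta}}\theta=\int_0^1e^{-\theta u}\,du.$$
This function is decreasing and convex.

**Lemma 4.** *Let $N$ be a sum of independent Bernoulli variables with parameters $q_k\le\pi\le1$, and let $\mu=\sum_kq_k$. Then $\mathbb E[1/(1+N)]\ge\psi(\pi+\mu)$.*

**Proof.** With $\Pi(u)=\prod_k(1-q_ku)=\mathbb E(1-u)^N$, we have $\mathbb E[1/(1+N)]=\int_0^1\Pi$. Since $1-\pi u\le1-q_ku$,
$$-\frac d{du}\big[(1-\pi u)\Pi(u)\big]\le(\pi+\mu)\Pi(u).$$
Integrate over $[0,1]$ and use $(1-\pi)\Pi(1)\le e^{-\pi-\mu}$. ∎

Rescale so that $w_1=1$; then $w_k\le1$ for all $k$. Set $B=(M-1)\bar p\ge1$ and $r=1/(B+3)$. For $s\ge0$, define
$$\nu(s)=\frac{M-1}{n-1}\sum_{k\ne1}e^{-w_ks},\qquad g(s)=\frac{M-1}{n-1}\sum_{k\ne1}\frac{e^{-w_ks}}{1+w_k},$$
$$h=\sqrt{g^2+2/r},\qquad\pi=r(1+h),\qquad\theta=\pi(1+\nu).$$

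**Lemma 5.** *The function $\pi$ is decreasing, takes values in $(0,1]$, and satisfies*
$$\pi\,\psi(\theta)\,(\pi-\pi')\ge r.\tag{2}$$

**Proof.** The function $g$ decreases from $g(0)=B$. Since $B\ge1$, we have $h(0)^2=B^2+2B+6\le(B+2)^2$. Hence $\pi$ is decreasing and $\pi(0)\le1$.

We have $g-g'=\nu$, and $0\le-g'\le g$ because $w_k\le1$. Using $h'=gg'/h$,
$$h-h'-\nu=(h-g)\Big(1+\frac{g'}h\Big)\ge\frac{(h-g)^2}h.$$
Writing $D=r(h-g)^2>0$, we obtain
$$\pi-\pi'\ge r(1+\nu)+\frac Dh.$$
On the other hand, $1/\psi(\theta)=\theta+\theta/(e^\theta-1)$ and $r/\pi\le1/h$, so
$$\frac r{\pi\psi(\theta)}\le r(1+\nu)+\frac1h\cdot\frac\theta{e^\theta-1}.$$

It remains to show that $\theta/(e^\theta-1)\le D$. We use
$$\frac\theta{e^\theta-1}\le e^{-\theta/2}\le\min\Big\{1,\frac2{e\theta}\Big\}.$$
This settles the case $D\ge1$. Suppose that $D<1$. From $h^2-g^2=2/r$ we get $r(h+g)^2=4/D$. Since $\nu\ge g$,
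$$\theta\ge rhg=\frac14\Big(\frac4D-D\Big)>\frac3{4D}.$$
Therefore $2/(e\theta)<8D/(3e)<D$. ∎

**Construction of the rule.** Let $S(t)=\{k\in\mathcal I:X_k>t\}$. When this process visits a set $S$, it stays there for mean time $1/w(S)$. The corresponding Step names $e$ with probability $y_e^Sw(e)/w(S)$. Setting $y_e^S=0$ for $e\not\subseteq S$, we get
$$x_e(w;y)=w(e)\,\mathbb E\int_0^\infty y_e^{S(t)}\,dt.\tag{3}$$

We may use time-dependent fractional matchings $y^S(t)$ on the right of (3). Indeed, averaging $y^S(t)$ over $t$ with weight proportional to $\mathbb P(S(t)=S)$ gives a fractional matching on $S$ and leaves that side unchanged.

Let $\varphi(s)=s-\log\pi(s)$. By Lemma 5, $\varphi$ maps $[0,\infty)$ increasingly onto $[\varphi(0),\infty)$, where $\varphi(0)\ge0$. Its derivative is $(\pi-\pi')/\pi$.

Use the zero matching before time $\varphi(0)$. At time $t=\varphi(s)$, form $F\subseteq S(t)$ by retaining each surviving item $k$ independently with probability $\pi(s)^{1-w_k}$. Give weight $1/(|F|-1)$ to every pair inside $F$. Let $y^{S(t)}(t)$ be the mean of this fractional matching over the thinning.

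**Rate of each pair.** Given $\mathcal I$, its items belong to $F$ independently, with probabilities
$$e^{-w_k\varphi(s)}\pi(s)^{1-w_k}=\pi(s)e^{-w_ks}\le\pi(s).$$
Fix $e=\{i,j\}$ and condition on $e\subseteq\mathcal I$. Let $N=|F\setminus e|$ and $\mu=\mathbb E[N\mid\mathcal I]$. Averaging over the other items of $\mathcal I$,
$$\mathbb E\mu=\pi\,\frac{M-2}{n-2}\sum_{k\notin e}e^{-w_ks}\le\pi\nu.$$
Here we used $(M-2)/(n-2)\le(M-1)/(n-1)$ and $e^{-w_1s}\le e^{-w_is}$.

Lemma 4 and Jensen's inequality give $\mathbb E[1/(1+N)]\ge\psi(\theta)$. When $e\subseteq F$ we have $|F|-1=1+N$, and so
$$\mathbb E\big[y_e^{S(t)}(t)\mid e\subseteq\mathcal I\big]\ge\pi^2e^{-w(e)s}\psi(\theta).$$
Substitute $t=\varphi(s)$ in (3) and apply (2):
$$x_e(w;y)\ge\mathbb P(e\subseteq\mathcal I)\,w(e)\int_0^\infty e^{-w(e)s}\,\pi\psi(\theta)(\pi-\pi')\,ds\ge r\,\frac{\binom M2}{\binom n2}.$$

Lemma 3 now gives $Y(w)\ge\binom M2/(B+3)$. Finally, $\binom M2/B=M/(2\bar p)$ and $B\ge(M-1)/2$, so
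$$\frac M{2\bar p}-\frac{\binom M2}{B+3}=\frac{3\binom M2}{B(B+3)}\le\frac{6M}{M+5}<6.\qquad∎$$

## C Proof of Theorem 1(a) and the Upper Bounds in Theorem 3

**Lemma 6.** *In an exact scheme, for fixed or streaming data, the number of edges won by item $i$ is almost surely at most the number of samples read in which $i$ appears and is not last.*

**Proof.** The probability of reading a given finite sequence of samples $\sigma^1,\dots,\sigma^N$, stopping, and returning $o$ has the form $\kappa\prod_\ell P_w(\sigma^\ell)$, where $\kappa$ does not depend on $w$. Suppose that $\kappa>0$. By exactness,
$$\kappa\prod_\ell P_w(\sigma^\ell)\le Q_{G,w}(o)\quad\text{for all }w.$$

Set $w_i=\epsilon\le1$ and all other scores to $1$. A factor of (1) that selects $i$ before the last position is at least $\epsilon/M$. Every other factor is at least $1/M$.

If $i$ appears and is not last in $a$ of the samples, the left side is thus at least $\kappa M^{-MN}\epsilon^a$. If $i$ wins $v$ edges in $o$, the right side is at most $\epsilon^v$. Letting $\epsilon\to0$ gives $v\le a$. ∎

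**Proof of Theorem 1(a).** For fixed data, the output probabilities are rational functions of $w$. Agreement with $Q_{G,w}$ on an open set therefore implies exactness. With positive probability $i$ wins all its edges, so Lemma 6 gives $\deg_G(i)\le d_i$. ∎

**Proof of the upper bounds in Theorem 3.** Summing Lemma 6 over the items gives $m\binom n2\le(M-1)\tau_m$. Hence $Y(w)\le M-1$.

Item $1$ wins $m(n-1)\bar p$ edges in expectation. Each sample contains it with probability $M/n$, independently of the decision to read that sample. Lemma 6 therefore gives
$$m(n-1)\bar p\le\frac Mn\,\mathbb E_w\tau_m,$$
and so $Y(w)\le M/(2\bar p)$. Together with Section B, this proves Theorem 3. ∎

## D Proof of Theorem 1(b)

**Outline:** Lemma 7 shows that one item cannot imitate one extra win, even when its clocks are revealed. Duality turns this into a test with a small bias. Adding these tests over many items separates the two laws.

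For an integer $m\ge0$, let $f_m(z)=(z/(1+z))^{m+1}$. Let $\mathcal C_m$ be the convex set of functions $z\mapsto\mathbb E_zK(T)$ on $[1,b]$. Here $K$ is measurable with values in $[0,1]$, and $T$ is a sum of $m$ independent exponentials of rate $z$.

**Lemma 7.** *There is $\alpha=\alpha(b)>0$ such that $\sup_{[1,b]}|g-f_m|\ge64^{-(m+1)/\alpha}$ for all $m\ge0$ and $g\in\mathcal C_m$.*

**Proof.** Let $\epsilon=\sup_{[1,b]}|g-f_m|$ and $j=m+1$. The functions
$$A(z)=\frac{g(z)}{z^m}=\int_0^\infty K(t)\frac{t^{m-1}e^{-zt}}{(m-1)!}\,dt,\qquad H(z)=\frac{f_m(z)}{z^m}=\frac z{(1+z)^{m+1}}$$
extend holomorphically to $\operatorname{Re}z>0$. For $m=0$, the function $A$ is instead a constant in $[0,1]$.

On $|z-1|\le1/2$ we have $|A|\le2^m$ and $|H|\le1$, so $u=A-H$ satisfies $|u|\le2^j$. On $[1,\min(b,5/4)]$ we have $|u|\le\epsilon$. The two-constants theorem gives $|u|\le2^j\epsilon^\alpha$ on $|z-1|\le1/4$, with $\alpha$ depending only on $b$. By Cauchy's estimate,
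$$|u^{(j)}(1)|/j!\le8^j\epsilon^\alpha.$$

Since $K\ge0$, we have $(-1)^jA^{(j)}(1)\ge0$. Writing $H=(1+z)^{-m}-(1+z)^{-m-1}$ gives
$$\frac{(-1)^jH^{(j)}(1)}{j!}=2^{-2m-1}\binom{2m+1}{m+1}\Big(\frac m{2m+1}-\frac12\Big)\le-\frac1{8j^2}\le-8^{-j},$$
where we used $\binom{2m+1}{m+1}\ge2^{2m+1}/(2m+2)$. Hence $8^{-j}\le8^j\epsilon^\alpha$. ∎

**Choosing the items.** At each of the $k$ given items $i$, select $d_i+1$ incident edges. Join two of these items if an edge selected by either one connects them. Any set $R$ of them spans at most $(d+1)|R|$ such joins, so this auxiliary graph can be greedily colored with $2d+3$ colors. Let $U$ be a largest color class, of size $k'\ge k/(2d+3)$.

Set $w_j=1$ for $j\notin U$. For $i\in U$, let $Z_i$ indicate that $i$ wins all its selected edges. These edges all end outside $U$. Under $Q_{G,w}$, the $Z_i$ are therefore independent, with means $f_{d_i}(w_i)$.

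**Choosing the prior.** Put $\delta=64^{-(d+1)/\alpha}$. By Lemma 7 and duality, each $i\in U$ has a probability measure $\lambda_i$ on $[1,b]$ and a function $\xi_i$ with values $\pm1$ such that
$$\int\xi_i\,(f_{d_i}-g)\,d\lambda_i\ge\delta\quad\text{for all }g\in\mathcal C_{d_i}.\tag{4}$$
Draw the scores $w_i\sim\lambda_i$, $i\in U$, independently. Define
$$V=\sum_{i\in U}\xi_i(w_i)Z_i,\qquad v=\sum_{i\in U}\int\xi_if_{d_i}\,d\lambda_i,\qquad\beta=e^{-k'\delta^2/18}.$$

**The target law.** Under $Q_{G,w}$, the variable $V$ is a sum of $k'$ independent terms in $[-1,1]$ and has mean $v$. By Hoeffding's inequality, $V>v-k'\delta/3$ with probability at least $1-\beta$.

**The law of the scheme.** For $i\in U$, let $T_i$ be the sum of the $d_i$ clocks of item $i$. The conditional law of all clocks given $T=(T_i)_{i\in U}$ does not depend on $w$. Thus $w\to T\to Z$ is a Markov chain. Given $(T,Z)$, the scores $w_i$ are independent, each with its posterior law given $T_i$.

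Let $\zeta_i=\mathbb E[\xi_i(w_i)\mid T_i]$. Applying (4) with $K=\mathbf 1\{\zeta_i>0\}$, which is a function of $T_i$, gives
$$\sum_{i\in U}\mathbb E\zeta_i^+\le v-k'\delta.$$
The $\zeta_i^+$ are independent, so $\sum_i\zeta_i^+\le v-2k'\delta/3$ except with probability $\beta$. Hoeffding's inequality, conditionally on $(T,Z)$, also gives
$$V\le\sum_iZ_i\zeta_i+k'\delta/3\le\sum_i\zeta_i^++k'\delta/3$$
except with probability $\beta$. Under the scheme, $V>v-k'\delta/3$ therefore has probability at most $2\beta$.

The two joint laws of the scores and the outcome are thus at total variation distance at least $1-3\beta$. This distance is the prior mean of $\mathrm{TV}(\widehat Q_w,Q_{G,w})$. Finally, $\delta^2/(18(2d+3))\ge e^{-C_b(d+1)}$ for a suitable $C_b$. ∎

## E Proof of Theorem 4

**Outline:** We continue the scores to complex values. The target probability has a joint pole involving all the triples, while each ranking can supply poles from only one matching.

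If $\chi'(G)\le L$, use one sample for each color class and apply (P1).

Conversely, suppose that an exact scheme exists and $\chi'(G)>L$. Consider the event that $a_e$ comes first in its triple for every $e$. With $z_e=w(e)+w_{a_e}$, exactness gives constants $\kappa(\sigma^1,\dots,\sigma^L)$ such that
$$\prod_{e\in E}\frac{w_{a_e}}{z_e}=\sum_{\sigma^1,\dots,\sigma^L}\kappa(\sigma^1,\dots,\sigma^L)\prod_{\ell=1}^LP_w(\sigma^\ell).\tag{5}$$
This is an identity of rational functions, so it holds for complex scores whenever no denominator vanishes.

Fix positive numbers $w_v$, $v\in V$, that are linearly independent over $\mathbb Q$. Treat the $z_e$ as complex variables, with $w_{a_e}=z_e-w(e)$. For a nonempty set $S$ of items, let $F(S)=\{e:a_e\in S\}$. Then
$$w(S)=\sum_{e\in F(S)}z_e+\sum_{v\in V}\big(\mathbf 1\{v\in S\}-\deg_{F(S)}(v)\big)w_v.$$
Call $S$ *singular* if the second sum is zero. By linear independence, $F(S)$ is then a nonempty matching.

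Number the edges $e_1,e_2,\dots$ and consider the torus $|z_{e_k}|=\epsilon2^{-k}$. For small $\epsilon$, no nonsingular $w(S)$ vanishes on the closed polydisc that it bounds. No singular $w(S)$ vanishes on the torus, because its largest term has greater modulus than all the others together.

Integrate (5) over the torus with respect to $\prod_e dz_e/(2\pi\mathrm i)$. The left side gives $\prod_e(-w(e))\ne0$.

Now fix one term on the right. The sets in the denominators of $P_w(\sigma^\ell)$ are nested. Its singular denominators therefore involve only variables from one matching, namely $F(S)$ for the largest singular $S$ among them.

Since $\chi'(G)>L$, some edge $e$ lies in none of these $L$ matchings. With the other variables fixed on their circles, the term is holomorphic in $z_e$ on the closed disc, so its integral is zero. Every term on the right thus integrates to zero, a contradiction. ∎

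## F Appendix

**König's theorem** [16]. A bipartite multigraph of maximum degree $\Delta$ has a proper edge coloring with $\Delta$ colors, which can be found in polynomial time.

**Hoeffding's inequality.** If $W_1,\dots,W_k$ are independent and each lies in an interval of length $a$, then $\mathbb P\big(\sum_i(W_i-\mathbb EW_i)\ge t\big)\le e^{-2t^2/(ka^2)}$ for $t\ge0$.

**Two-constants theorem** [17]. Let $D'$ be a closed disc in the interior of a closed disc $D$, and let $J\subset D'$ be a nondegenerate segment. There is $\alpha\in(0,1)$, depending only on these sets, such that every $u$ holomorphic near $D$ satisfies $\sup_{D'}|u|\le(\sup_J|u|)^\alpha(\sup_D|u|)^{1-\alpha}$.

**Duality (Hahn–Banach and Riesz).** If $f\in C[1,b]$ has uniform distance at least $\delta>0$ from a nonempty convex set $\mathcal C\subset C[1,b]$, then there are a probability measure $\lambda$ and a measurable $\xi:[1,b]\to\{\pm1\}$ with $\int\xi(f-g)\,d\lambda\ge\delta$ for all $g\in\mathcal C$.
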